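# A Short Convergence Proof for the Boundary Search for Normed Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of Hassan's local convergence theorem for the boundary search that computes normed distances in design centering. The iteration is projected on the tangent space at its fixed point, after which only the limit of the line search step is needed. Local linear convergence follows for a twice continuously differentiable constraint, under the second-order sufficient condition and an explicit bound on the step. This covers all the step sizes in Hassan's theorem and in its proof. A separate argument removes the second-order condition when the constraint is locally a strictly convex quadratic, the fixed point is a strict local solution, and the step is less than twice the normed distance.

**Keywords:** normed distance, design centering, boundary search, local convergence

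## 1. Introduction

Design centering places the nominal parameters of a circuit so that manufacturing variations rarely violate the specifications. Geometric methods do this by moving the nominal point away from the constraint boundaries, with distance measured in a norm determined by the parameter distribution (Brayton et al., 1980; Antreich et al., 1994). Each such distance is the value of a nonlinear program. Building on Abdel-Malek et al. (1997), Hassan (2003) solved this program by alternating a step along the outward normal with a line search back to the boundary. The main theorem of that paper, its Proposition 4.1, asserts that this search converges locally.

The existing analyses of such iterations fall into two groups. The first group linearizes the iteration. Hassan's proof, the only one we know for this search, replaces the line search step and the length of the gradient by their limits, and applies Banach's principle to the resulting affine map. The discarded terms are in general of the same order as those retained, so the replacement needs justification. The standard rigorous route constructs a smooth iteration map by the implicit function theorem, differentiates it, and applies Ostrowski's theorem on attracting fixed points (Ortega and Rheinboldt, 1970). Absil and Malick (2012) construct maps of this kind, and Kolda and Mayo (2011) use the Jacobian test for the closely related shifted power method. The second group uses descent of the objective. Luenberger (1972) related the rate of gradient projection to the Hessian of the Lagrangian on the tangent space. Balashov et al. (2020) obtained linear rates for methods that return to a surface after each step, under a Polyak–Łojasiewicz condition. Similar searches occur in structural reliability, where Der Kiureghian and De Stefano (1991) use them to compute principal curvatures.

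The proof in this paper belongs to the first group. The limiting matrix is the one Hassan found, and following iterates in a fixed tangent space is a familiar device (see, e.g., Sun et al., 2019). The simplification comes from one observation: the tangential projection annihilates the direction of the line search at the fixed point. The unknown step therefore multiplies a quantity that is already small, and it never has to be differentiated. No implicit function theorem, fixed point theorem or descent estimate is needed. The tools are the intermediate value theorem, Taylor's formula and the norm of a symmetric matrix.

Section 2 describes the search, and Section 3 treats optimality of the fixed point. Section 4 proves the convergence theorem. Section 5, which is not needed for that proof, treats solutions where the second-order condition may fail. Section 6 gives examples showing the role of the hypotheses.

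## 2. Normed distances and the boundary search

Let $C$ be a symmetric positive definite covariance matrix, and put $\|v\|=\sqrt{v^TC^{-1}v}$. Let $f:R^n\to R$ be a constraint function with boundary $S=\{x\mid f(x)=0\}$, and let $x^0$ be a nominal point with $f(x^0)<0$. The normed distance is the value of the problem

$$\min_{x\in S}\|x-x^0\|. \tag{1}$$

Starting from $x_1\in S$, and writing $g_k=\nabla f(x_k)$, the search generates

$$x_{k+1}=x_k+\gamma\frac{Cg_k}{\sqrt{g_k^TCg_k}}+\mu_k(x^0-x_k), \tag{2}$$

where a line search determines $\mu_k>0$ so that $x_{k+1}\in S$. Hassan's choice of the constant $\gamma$ is

$$\gamma=\theta\beta_1,\qquad \theta\in(0,1),\qquad \beta_1=\frac{g_1^T(x_1-x^0)}{\sqrt{g_1^TCg_1}}. \tag{3}$$

Setting $x_{k+1}=x_k$ in (2) shows that a fixed point $x_f\in S$, with gradient $g_f\ne0$, satisfies

$$x_f-x^0=\beta\frac{Cg_f}{\sqrt{g_f^TCg_f}},\qquad \beta=\|x_f-x^0\|>0. \tag{4}$$

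Throughout, $x_f$ is a point of $S$ satisfying (4), and $f$ is twice continuously differentiable near $x_f$. With $H$ the Hessian of $f$ at $x_f$, put

$$L=\frac1\beta C^{-1}-\frac{H}{\sqrt{g_f^TCg_f}},\qquad T=\{v\mid g_f^Tv=0\}. \tag{5}$$

The line in (2) may meet $S$ more than once. When the region $\{f\le0\}$ is convex, as in Hassan's setting, the line search returns the first intersection. Otherwise it is understood to return the intersection near $x_f$. Lemma 4.1 shows that the latter exists, is unique, and is the first one in the convex case.

**Normalization.** Substitute $x=x^0+C^{1/2}y$ and divide $f$ by $\sqrt{g_f^TCg_f}$. This preserves normed distances and the form of (2). It replaces $L$ by $C^{1/2}LC^{1/2}$, which has the same eigenvalues as $CL$. In all proofs we may therefore assume $C=I$, $x^0=0$ and $\|g_f\|=1$, so that

$$g_f=x_f/\beta,\qquad L=I/\beta-H,\qquad T=x_f^{\perp}.$$

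Writing $\mu=\gamma\nu$, one step of the search becomes

$$x_+=x+\gamma d,\qquad d=\frac{\nabla f(x)}{\|\nabla f(x)\|}-\nu x. \tag{6}$$

## 3. Optimality of the fixed point

Let $P$ be the orthogonal projection on $T$. For $x\in S$ put $e=x-x_f$ and $u=Px$. Since $Px_f=0$, also $u=Pe$. As $x\to x_f$ on $S$, Taylor's formula gives

$$0=f(x)=x_f^Te/\beta+\tfrac12e^THe+o(\|e\|^2).$$

The component of $e$ along $x_f$ is thus $O(\|e\|^2)$. Hence

$$e=u+o(\|u\|), \tag{7}$$

$$\|x\|^2-\beta^2=\|e\|^2+2x_f^Te=\beta\,e^TLe+o(\|e\|^2). \tag{8}$$

The remainder in (8) is zero if $f$ is quadratic on the segment from $x_f$ to $x$. In that form the identity is classical (cf. Gander, 1981).

**Proposition 3.1.** *If $L$ is positive definite on $T$, then $x_f$ is a strict local solution of (1). If $f$ is quadratic on $R^n$ and $L$ is positive definite, then $x_f$ is the unique global solution.*

**Proof:** By (7), the right side of (8) is $\beta u^TLu+o(\|u\|^2)$, which is positive for $x\neq x_f$ near $x_f$. In the quadratic case it equals $\beta e^TLe$ on all of $S$. □

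## 4. Convergence of the search

We first locate the result of the line search.

**Lemma 4.1.** *Let $\Gamma>0$. There is a ball $B$ centered at $x_f$ such that, for all $x\in S$ near $x_f$ and all $\gamma\in(0,\Gamma]$, exactly one value of $\nu$ in (6) gives $x_+\in S\cap B$. As $x\to x_f$,*

$$\nu\to1/\beta\quad\text{and}\quad x_+\to x_f,\quad\text{uniformly in }\gamma.$$

*If $\{f\le0\}$ is convex, no smaller value of $\nu$ gives a point of $S$.*

**Proof:** Choose a closed ball $B$ about $x_f$ so small that $\nabla f(y)^Tw>0$ for all $y\in B$ and all $w$ near $x_f$. Fix $\varepsilon\in(0,1/\beta)$ with $\Gamma\beta\varepsilon$ less than the radius of $B$.

For $\nu=1/\beta\pm\varepsilon$ we have $d\to\mp\varepsilon x_f$ as $x\to x_f$. So for $x$ near $x_f$, the segment from $x$ to $x+\Gamma d$ lies in $B$. Along it, $f$ strictly decreases for the upper sign and strictly increases for the lower sign. Since $f(x)=0$, it follows that for every $\gamma\in(0,\Gamma]$,

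$$f(x+\gamma d)>0\ \text{ at }\nu=1/\beta-\varepsilon,\qquad f(x+\gamma d)<0\ \text{ at }\nu=1/\beta+\varepsilon.$$

There is therefore a zero between these two values. It is the only zero in $B$, where the derivative with respect to $\nu$ is $-\gamma\nabla f(x+\gamma d)^Tx<0$. As $\varepsilon$ can be arbitrarily small, $\nu\to1/\beta$ uniformly, and so $d\to0$.

Finally, a zero at a smaller $\nu$ would lie outside $B$. The point with $\nu=1/\beta-\varepsilon$, where $f>0$, would then lie between two points of $\{f\le0\}$. This is impossible if that region is convex. □

**Proposition 4.1.** *Suppose that $0<a\le b$ and*

$$a\|v\|^2\le v^TLv\le b\|v\|^2\quad\text{for all }v\in T.$$

*Let $0<\Gamma<2/b$ and $c=\frac12\min(a,\,2/\Gamma-b)$. There is $\delta>0$ such that, for every $x_1\in S$ with $\|x_1-x_f\|\le\delta$ and every $\gamma\in(0,\Gamma]$, the sequence (2) is defined and*

$$\|x_k-x_f\|\le2(1-c\gamma)^{k-1}\|x_1-x_f\|,\qquad k=1,2,\ldots \tag{9}$$

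**Proof:** Since $P\nabla f(x_f)=0$, Taylor's formula and (7) give $P\nabla f(x)=PHu+o(\|u\|)$. Apply $P$ to (6), and use $\|\nabla f(x)\|\to1$ and $\nu\to1/\beta$:

$$u_+=u+\gamma\left(\frac{P\nabla f(x)}{\|\nabla f(x)\|}-\nu u\right)=(I-\gamma PL)u+\gamma\,o(\|u\|). \tag{10}$$

Here $u_+=Px_+$, and the $o(\|u\|)$ term is uniform in $\gamma$.

On $T$ the operator $PL$ is symmetric with eigenvalues in $[a,b]$. So $I-\gamma PL$ has norm at most $\max(1-\gamma a,\ \gamma b-1)\le1-2c\gamma$ on $T$. By (10), and by (7) applied to $x_+$, there is $\delta>0$ such that for $x\in S$ with $\|x-x_f\|\le2\delta$ the step is defined and

$$\|u_+\|\le(1-c\gamma)\|u\|,\qquad \|x_+-x_f\|\le2\|u_+\|.$$

If $\|x_1-x_f\|\le\delta$, then $\|u_1\|\le\|x_1-x_f\|\le\delta$, and induction gives

$$\|x_{k+1}-x_f\|\le2\|u_{k+1}\|\le2(1-c\gamma)^k\|u_1\|\le2\delta.$$

This keeps the iterates where the estimates hold, and proves (9). □

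**Corollary 4.1 (Hassan's theorem).** *Let $f$ be convex near $x_f$, and let $L$ be positive definite. Then $x_f$ is a strict local solution of (1). There is a neighborhood of $x_f$, the same for all $\theta\in(0,1)$, such that the search (2)–(3) converges linearly to $x_f$ from every $x_1\in S$ in that neighborhood.*

*Local linear convergence also holds for each fixed $\gamma$ satisfying*

$$0<\gamma<\frac{2}{1/\beta-\lambda_i/\sqrt{g_f^TCg_f}},\qquad i=1,\ldots,n, \tag{11}$$

*where the $\lambda_i$ are the eigenvalues of $CH$.*

**Proof:** Optimality is Proposition 3.1. The denominators in (11) are the eigenvalues of $CL$, and they lie in $(0,1/\beta]$. Let $a$ be the least of them and $b$ the greatest. Under (11), apply Proposition 4.1 with $\Gamma=\gamma$. Under (3), apply it with $\Gamma=3\beta/2<2/b$. This is allowed because $\beta_1\to\beta$ as $x_1\to x_f$, so that $0<\theta\beta_1\le\Gamma$ for $x_1$ near $x_f$. □

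Three remarks relate the corollary to the original statement.

(i) Hassan assumes that $f$ is quadratic near $x_f$ with $CH$ positive definite, which is a special case. The range (11) is inequality (62) of that paper.

(ii) Positive definiteness of $L$ is not listed in Hassan's Proposition 4.1. It is announced just before the proposition and assumed in the proof, at (63)–(64). Section 6.1 shows that it cannot simply be omitted. One may instead read the proposition as *assuming* that $x_f$ is the unique solution of (1). Section 5 proves that version too.

(iii) Hypotheses near $x_f$ can give only local optimality, since another part of $S$ may be closer to $x^0$. When $f$ is quadratic on all of $R^n$, Proposition 3.1 gives global optimality.

## 5. Solutions without the second-order condition

The next result uses descent in place of (10). Deriving monotonicity from convexity follows the pattern of the shifted power method (Kolda and Mayo, 2011). The rational function in the proof is the usual secular function (Forsythe and Golub, 1965).

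**Proposition 5.1.** *Suppose that $f$ agrees near $x_f$ with a quadratic $q$ whose Hessian is positive definite, and that $x_f$ is a strict local solution of (1). Let $0<\Gamma<2\beta$. Then (2) converges to $x_f$ for all $x_1\in S$ sufficiently near $x_f$ and all $\gamma\in(0,\Gamma]$. In particular, it converges locally under (3).*

**Proof:** *The distance decreases.* By Lemma 4.1, near $x_f$ we have $0<\mu\le\bar\mu$ for a constant $\bar\mu<2$. Put $\Delta=x_+-x$. Convexity and $f(x_+)=f(x)$ give $\nabla f(x)^T\Delta\le0$. Taking the inner product of $\mu x=\gamma\nabla f(x)/\|\nabla f(x)\|-\Delta$ with $\Delta$ gives $\mu x^T\Delta\le-\|\Delta\|^2$. Hence

$$\|x_+\|^2\le\|x\|^2-(2/\bar\mu-1)\|\Delta\|^2. \tag{12}$$

*The fixed point is isolated.* Write $\nabla q(y)=Hy+\eta$. Suppose that $y\in S$ is near $x_f$ and $\nabla f(y)=ty$. Either $t$ is an eigenvalue of $H$, or it is a zero of the rational function

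$$r(t)=q\big((tI-H)^{-1}\eta\big).$$

Now $r(0)=\min q<0$, because $q(x_f)=0$ and $\nabla q(x_f)\neq0$. So only finitely many values of $t$ occur. Since $t\to1/\beta$ as $y\to x_f$, we have $t=1/\beta$ once $y$ is close enough. The equation $\nabla f(y)=y/\beta$ then reads $L(y-x_f)=0$, and (8), which is exact here, gives $\|y\|=\beta$. Strict local optimality forces $y=x_f$.

*The iterates converge.* Take a closed ball $U$ about $x_f$ in which both conclusions above hold and $\|x\|>\beta$ for all $x\in S$ other than $x_f$. By Lemma 4.1 there is an open ball $V\subset U$ about $x_f$ such that $\nu$ is bounded and $x_+\in U$ for $x\in S\cap V$. By compactness, there is $m>\beta$ with $\|x\|\ge m$ on $S\cap(U\setminus V)$.

Let $x_1\in S\cap V$ satisfy $\|x_1\|<m$. By (12), all iterates stay in $V$ and $\Delta_k\to0$. By (6), every limit point $y$ then has $\nabla f(y)$ parallel to $y$, so $y=x_f$. The choice (3) is covered by $\Gamma=3\beta/2$, as before. □

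## 6. Examples

In these examples $C=I$ and $x=(\xi_1,\xi_2)$.

### 6.1. An ellipse

Let $f=\xi_1^2/4+\xi_2^2-1$ and $x^0=(2-\beta,0)$, with $0<\beta\le2$. Then $x_f=(2,0)$ satisfies (4), and $L=\operatorname{diag}(1/\beta-1/2,\ 1/\beta-2)$. At a point of $S$ with $\xi_1=2-w$, where $0\le w\le 4$,

$$\|x-x^0\|^2-\beta^2=(1-2\beta)w+\tfrac34w^2.$$

For $\beta<1/2$, Corollary 4.1 applies. For $\beta=1/2$, the point $x_f$ is the unique solution although $L$ vanishes on $T$, and Proposition 5.1 applies. For $\beta>1/2$, the point $x_f$ is a local maximum of the distance. A strictly convex quadratic constraint therefore does not by itself make a fixed point a solution.

### 6.2. A circle and a line

Let $x^0=0$. For $f=\xi_1^2+\xi_2^2-1$, every point of $S$ is both a solution and a fixed point. So strictness cannot be dropped from Proposition 5.1.

For $f=\xi_1-\beta$ we have $a=b=1/\beta$, and the iteration is exactly $u_+=(1-\gamma/\beta)u$. So the bound $\Gamma<2/b$ in Proposition 4.1 cannot be relaxed.

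## 7. Conclusions

Under the second-order sufficient condition and the stated step bound, local linear convergence of the boundary search follows from a sign change along the search line and the single projected equation (10). The constraint need not be quadratic, and Hassan's whole range of steps is covered. For locally quadratic, strictly convex constraints and steps below $2\beta$, strict local optimality is already enough for local convergence.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $S$, $T$ | Constraint boundary, and its tangent space at $x_f$ |
| $P$ | Orthogonal projection on $T$ |
| $\beta$ | Normed distance from $x^0$ to $x_f$ |
| $\gamma$ | Length of the normal step |
| $\mu=\gamma\nu$ | Line search step |
| $e$, $u$ | Error $x-x_f$, and its tangential part |
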